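\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}

\title{A globally convergent scheme for the optimal input flow\\ of a supply chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a numerical scheme that approximates the global minimum of an inflow control problem for the G\"ottlich--Herty--Klar model. The system is a single chain of $P$ processors with queues, and the initial fluxes do not exceed the capacities. The control has a prescribed bound on its total variation. The cost adds weighted queue lengths to the quadratic distance between the outflow and a target of bounded variation.

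The main tool is a normal form. Every control can be replaced by one that respects the bottleneck capacity and takes at most two values until the queues clear. The replacement keeps the outflow and increases neither the queues, nor the total variation, nor the number of switches.

With time step $\Delta t$, the scheme returns a control with at most $n$ switches. Its cost is within $O(\Delta t)$ of the best such control, and within $O(\Delta t+n^{-2})$ of the best admissible control. Both orders are attained. Given the initial backlogs and primitives of the data, the number of arithmetic operations is polynomial in $P$, $n$ and $1/\Delta t$. The earlier theorem for this problem, on steepest descent, assumed convergence of the iterates and gave only approximate stationarity.
\end{abstract}

\section{Introduction}

Production lines that handle many identical parts are often described by densities and flows, since following each part is expensive at that scale. Conservation laws for this purpose were derived in \cite{ADR}. The monograph \cite{DGHP} covers the resulting models and their optimization.

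We work with the model of G\"ottlich, Herty and Klar \cite{GHK}, in the case of a single chain. Parts cross each processor at constant speed and wait in a queue when the next processor is saturated. Well-posedness is studied in \cite{HKP}, and an Upwind--Euler discretization in \cite{CPR}.

Several methods have been used to optimize this model. Adjoint calculus is developed in \cite{KHGK}. Discretizing first leads to a mixed integer program \cite{F08}, which reduces to a linear program under assumptions on the cost \cite{F09}. Han, Friesz and Yao \cite{HFY} solve the dynamics explicitly in terms of cumulative flows, and obtain another mixed integer program together with error estimates for the state. A genetic algorithm for the processing velocities appears in \cite{RST}. For a transport equation with random velocity, without queues or a constraint on the variation, G\"ottlich and Schillinger \cite{GS} prove a second order cost estimate for piecewise constant inflows.

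The problem treated here is that of D'Apice, Manzo and Piccoli \cite{DMP12,DMP13}. One chooses an inflow $u$ with $\TV(u)\le C$ to minimize a cost $J$, which penalizes the queues with weight $\alpha_1$ and the deviation from a desired outflow $\psi$ with weight $\alpha_2$. Saturation makes $J$ nonconvex in general.

The main theorem of \cite{DMP13}, the last one of its Section 5, concerns a steepest descent that moves the switching times of a piecewise constant control. It requires rationally dependent processor lengths and initial densities of bounded variation. It also assumes that the number of switches stays fixed, that the step sizes are bounded below, and that the switching times converge. Its conclusion is that the derivative of $J$ at the limit, along time shifts, is at most a constant times the mesh size. The distance of the cost from its minimum is not estimated, and we know of no later estimate of it for this problem.

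Our aim is to bound that distance, with no hypothesis on the behaviour of an iteration. The idea is as follows. Parts released faster than the slowest processor can work only wait inside the chain, so the inflow may be kept below the smallest capacity. Under such an inflow the queues clear once and stay empty. Before that moment the outflow does not respond to the control, so parts should be released as late as the constraint on the variation permits. This leaves three real parameters for the initial phase, whatever the number of processors. The remaining phase is a tracking problem without dynamics.

Let $J^*$ be the minimum of $J$, and let $J_n^*$ be its minimum among admissible controls with at most $n$ switches. Assume that the initial fluxes do not exceed the capacities, and that $\alpha_1\in L^1$, $\alpha_2\in L^\infty$ and $\psi\in BV$ are nonnegative. Theorem \ref{th:main} shows that a finite scheme with $M$ time steps returns an admissible control $u_{n,M}$, with at most $n$ switches, such that
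\[
J(u_{n,M})\le J_n^*+K\Delta t,\qquad
J(u_{n,M})\le J^*+K\Delta t+\frac{\|\alpha_2\|_{L^1}\TV(\psi)^2}{12(n-2)^2}\quad(n\ge3).
\]
The constant $K$ is explicit. It does not depend on $n$, on the number, lengths or velocities of the processors, or on the initial data. Once the initial backlogs and primitives of the data are available, the work is cubic in $M$, linear in $n$ and quadratic in $P$.

The scheme differs from that of \cite{DMP13}, and it optimizes the levels of the control as well as the switching times. A change of method is needed, because a descent satisfying all the hypotheses of \cite{DMP13} can stop at a global maximizer of $J$.

Section \ref{sec:p} states the problem, and Section \ref{sec:nf} proves the normal form. The scheme is described in Section \ref{sec:s} and analysed in Section \ref{sec:c}. Section \ref{sec:t} solves three test cases exactly. They show that both orders and the constant $1/12$ are sharp, and they include the example of a descent just mentioned.

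\section{An optimal inflow problem for a chain of processors}\label{sec:p}

\begin{definition}
A supply chain is a sequence of $P\ge2$ processors $I_j=[a_j,b_j]$, with a queue in front of $I_j$ for each $j\ge2$. Processor $j$ has velocity $v_j>0$, capacity $\mu_j>0$ and transit time $T_j=(b_j-a_j)/v_j$.
\end{definition}

Write $\rho_j$ for the density on $I_j$, and $g_j$, $f_j$ for the flows entering and leaving $I_j$. The queues $q_j$ are nonnegative Lipschitz functions, and
\begin{gather}
\partial_t\rho_j+\partial_x\min\{\mu_j,v_j\rho_j\}=0,\qquad v_j\rho_j(a_j,t)=g_j(t),\qquad \rho_j(\cdot,0)=\rho_{j,0},\label{eq:pde}\\
\dot q_j=f_{j-1}-g_j,\qquad q_j(0)=q_{j,0}\ge0,\qquad
g_j=\begin{cases}\min\{f_{j-1},\mu_j\}&\text{if }q_j=0,\\ \mu_j&\text{if }q_j>0.\end{cases}\label{eq:ode}
\end{gather}
Here \eqref{eq:ode} holds almost everywhere for $j\ge2$, and $g_1=u$ is the control. On a horizon $[0,T]$ the cost is
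\begin{equation}\label{eq:J}
J(u)=\sum_{j=2}^P\int_0^T\alpha_1q_j\,dt+\int_0^T\alpha_2\,(f_P-\psi)^2\,dt .
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(H1)] each $\rho_{j,0}$ is measurable and $0\le v_j\rho_{j,0}\le\mu_j$;
\item[(H2)] $\alpha_1\in L^1(0,T)$, $\alpha_2\in L^\infty(0,T)$ and $\psi\in BV(0,T)$ are nonnegative.
\end{itemize}
Condition (H1) is the one used in \cite{DMP13} to make \eqref{eq:pde} linear, written here in terms of fluxes. It gives
\begin{equation}\label{eq:delay}
f_j(t)=v_j\rho_{j,0}(b_j-v_jt)\quad(t<T_j),\qquad f_j(t)=g_j(t-T_j)\quad(t>T_j).
\end{equation}
Condition (H2) is weaker than in \cite{DMP13}, where $\alpha_2$ and $\psi$ are Lipschitz.

Functions equal almost everywhere are identified, and $\TV$ is the essential variation on the open interval of definition. If $u$ is piecewise constant, $\delta(u)$ is its number of jumps, or switches, in that interval. Otherwise $\delta(u)=\infty$.

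\begin{definition}
For $C>0$ and $n\in\{0,1,2,\dots\}\cup\{\infty\}$, set
\[
\U_C=\{u:[0,T]\to[0,\mu_1]\ :\ \TV(u)\le C\},\qquad \U_{C,n}=\{u\in\U_C:\delta(u)\le n\}.
\]
The infimum of $J$ on $\U_{C,n}$ is denoted by $J_n^*$, and $J^*=J_\infty^*$.
\end{definition}

We shall modify controls several times by means of the following elementary fact.

\begin{lemma}\label{lem:av}
Let $u$ have bounded variation, and take at most countably many disjoint open intervals. On each of them, replace $u$ by a constant lying between its essential infimum and supremum there. Then $\TV(u)$ does not increase.
\end{lemma}

\begin{proof}
Consider one interval $(r,r')$. For every one-sided limit $z$ of $u$ at a point of $(r,r')$, the contribution of $[r,r']$ to $\TV(u)$ is at least $|u(r-)-z|+|z-u(r'+)|$. A term is omitted if it refers to an end of the domain. This expression is convex and continuous in $z$, so the bound extends to all $z$ between the essential infimum and supremum. For several intervals, repeat the argument and use the lower semicontinuity of $\TV$ in $L^1$.
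\end{proof}

\section{The reduction to normal form}\label{sec:nf}

We first express the state through the cumulative inflow. We then use this expression to compare controls.

\subsection{Cumulative flows}

For a continuous function $F$ and $c>0$, put
\[
S_cF(t)=\min_{0\le r\le t}\{F(r)+c(t-r)\}.
\]
Part (a) of the next lemma is the classical formula for a fluid queue. See \cite{LT} and, for the present model, \cite[Proposition 3.4]{HFY}.

\begin{lemma}\label{lem:q}
Consider one queue \eqref{eq:ode} on a bounded time interval, with capacity $c$, initial content $q_0$, bounded measurable arrival rate $f\ge0$ and departure rate $g$. Let $F$ and $G$ be the primitives of $f$ and $g$ that vanish at $0$.
\begin{itemize}
\item[(a)] There is exactly one solution, and $G(t)=\min\{ct,\ q_0+S_cF(t)\}$.
\item[(b)] If $f$ increases pointwise, then $q$ and $g$ do not decrease.
\item[(c)] If $q_0=0$, then $\TV(g)\le\TV(f)$ and $\delta(g)\le\delta(f)$. For any $q_0$, one has $\delta(g)\le\delta(f)+1$.
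\end{itemize}
\end{lemma}

\begin{proof}
(a) Set $X=q_0+F-ct$ and $L(t)=\max\{0,-\min_{[0,t]}X\}$. Then $q=X+L\ge0$ and $g=c-\dot L\le c$ satisfy $\dot q=f-g$. Where $q>0$, the function $L$ is locally constant, so $g=c$. Almost everywhere on $\{q=0\}$ we have $\dot q=0$, so $g=f\le c$. This proves existence.

Any solution satisfies $g\le c$ and $G\le q_0+F$. Hence $G(t)\le ct$, and $G(t)\le q_0+F(r)+c(t-r)$ for all $r\le t$. The first bound is an equality if $q>0$ on $[0,t]$. Otherwise the second is an equality at the last zero $r$ of $q$ in $[0,t]$.

(b) By (a),
\[
q(t)=\max\Big\{q_0+\int_0^t(f-c),\ \max_{r\le t}\int_r^t(f-c)\Big\},
\]
which is monotone in $f$. The rule defining $g$ is monotone in both $f$ and $q$.

(c) Call the components of $\{q>0\}$ busy intervals. If $q_0=0$, the mean of $f$ on each busy interval is at least $c$. Thus $g$ is obtained by averaging $f$ on each busy interval and then taking the minimum with $c$. By Lemma \ref{lem:av}, $\TV(g)\le\TV(f)$.

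Now let $f$ be piecewise constant. On each interval where $f$ is constant, $q$ is affine until it possibly reaches zero, and then it stays zero. So there are finitely many busy intervals, and $g$ is piecewise constant.

Let $r$ be a jump of $g$, so that $q(r)=0$. If $r$ does not end a busy interval, then $f$ jumps at $r$, since otherwise $q=0$ and $g=f$ near $r$. If $r$ ends a busy interval that started from an empty queue, then $f>c$ at the beginning of that interval and $f<c$ at its end. Hence $f$ jumps inside it. We have assigned distinct jumps of $f$ to all jumps of $g$, except possibly the end of the first busy interval when $q_0>0$.
\end{proof}

Lipschitz dependence on the data is studied in \cite{HKP}. We need an explicit constant, which we obtain from monotonicity and conservation as in Crandall and Tartar \cite{CT}.

\begin{proposition}\label{prop:lip}
Take two solutions with the same initial queues, measurable controls $u,\tilde u$ with values in $[0,\mu_1]$, and initial densities $\rho_{j,0},\tilde\rho_{j,0}$ satisfying (H1). Their costs differ by at most $K_0E$, where
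\[
K_0=\|\alpha_1\|_{L^1}+2\|\alpha_2\|_\infty\max\{\mu_P,\|\psi\|_\infty\},\qquad
E=\|u-\tilde u\|_{L^1}+\sum_j\|\rho_{j,0}-\tilde\rho_{j,0}\|_{L^1}.
\]
\end{proposition}

\begin{proof}
Suppose first that $u\le\tilde u$ and $\rho_{j,0}\le\tilde\rho_{j,0}$ for all $j$. By Lemma \ref{lem:q}(b) and induction along the chain, all queues, densities and flows are ordered in the same way. The quantity
\[
\sum_jq_j(t)+\sum_j\int_{I_j}\rho_j(x,t)\,dx+\int_0^t(f_P-u)
\]
is constant in time. Subtracting the two balances gives $\sum_j|\tilde q_j(t)-q_j(t)|\le E$ for $t\le T$, and $\|\tilde f_P-f_P\|_{L^1(0,T)}\le E$. Both outflows lie in $[0,\mu_P]$, so the claim follows from \eqref{eq:J}.

In general, compare both sets of data with their pointwise maximum. The two distances add up to $E$.
\end{proof}

Each $\U_{C,n}$ is compact in $L^1$ by Helly's theorem. The infima $J_n^*$ are therefore attained, as shown for $n=\infty$ in \cite{DMP12}.

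We next remove the transit times. Put $d_j=T_1+\dots+T_{j-1}$ for $1\le j\le P+1$, and $d=d_{P+1}$. By \eqref{eq:delay} and induction, a control on $[0,T]$ determines $g_j$ and $q_j$ on $[0,T+d_j]$. Their restrictions to $[0,d_j]$, and that of $f_P$ to $[0,d]$, do not depend on the control. The same is then true of the \emph{backlogs}
\[
R_1=0,\qquad R_j=\sum_{i=2}^jq_i(d_i).
\]
For $s\in[0,T]$ define
\[
U(s)=\int_0^su,\qquad N_j(s)=\int_0^sg_j(r+d_j)\,dr-R_j,\qquad B_j(s)=\min_{1\le i\le j}\{\mu_{ij}s-R_i\},
\]
where $\mu_{ij}=\min\{\mu_i,\dots,\mu_j\}$. Write $\mu_*=\mu_{1P}$ for the bottleneck capacity, and $B=B_P$. Then $B_j\le B_{j-1}$ and $B(0)\le0$. All slopes of $B_j$ are at least $\mu_*$, and those of $B$ are at most $\mu_P$.

The next formula is a version, with initial data, of the classical reduction of deterministic servers in series to the slowest one \cite{Fr,LT}.

\begin{proposition}\label{prop:N}
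For every control and $s\in[0,T]$,
\[
N_j=\min\{B_j,S_{\mu_{1j}}U\},\qquad q_j(s+d_j)=N_{j-1}(s)-N_j(s),\qquad f_P(s+d)=N_P'(s),
\]
the last identity holding almost everywhere.
\end{proposition}

\begin{proof}
By \eqref{eq:delay}, $f_{j-1}(s+d_j)=g_{j-1}(s+d_{j-1})$ and $f_P(s+d)=g_P(s+d_P)$. This gives the last two identities. Lemma \ref{lem:q}(a), applied from time $d_j$ on, gives
\[
N_j=\min\{\mu_js-R_j,\ S_{\mu_j}N_{j-1}\}.
\]
Directly from its definition, $S_c$ commutes with minima, $S_cS_{c'}=S_{\min\{c,c'\}}$, and $S_c(c's-R)=\min\{c,c'\}s-R$. The first identity now follows by induction from $N_1=U=\min\{B_1,S_{\mu_1}U\}$.
\end{proof}

Extend $\alpha_1,\alpha_2$ by zero and $\psi$ by $\psi(T-)$ beyond $T$. Set $w_j(s)=\alpha_1(s+d_j)$, $w(s)=\alpha_2(s+d)$ and $\phi(s)=\psi(s+d)$. Then
\begin{equation}\label{eq:Jred}
J(u)=J_0+\int_0^T\mathcal L_u\,ds,\qquad \mathcal L_u=\sum_{j=2}^Pw_j(N_{j-1}-N_j)+w\,(N_P'-\phi)^2,
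\end{equation}
where $J_0$ does not depend on $u$.

If $u\le\mu_*$, then $N_j=\min\{B_j,U\}$ and each $B_j-U$ is nondecreasing. If in addition $U(\tau)\le B(\tau)$, then $N_j=U$ on $[\tau,T]$ for all $j$. In the shifted time $s$, all queues are thus empty from $\tau$ on, and
\begin{equation}\label{eq:split}
J(u)=J_0+\int_0^\tau\mathcal L_u\,ds+\int_\tau^Tw\,(u-\phi)^2\,ds .
\end{equation}
The first integral depends only on the restriction of $u$ to $[0,\tau]$.

\subsection{Comparison of controls}

\begin{definition}\label{def:nf}
A control $u$ is in \emph{normal form} if $u\le\mu_*$ and there are times $0\le\sigma\le\tau\le T$ and levels $\ell\le m$ such that
\[
u=\ell\ \text{ on }(0,\sigma),\qquad u=m\ \text{ on }(\sigma,\tau),\qquad U(\tau)=B(\tau).
\]
We normalize so that either $\ell<m$ and $0<\sigma<\tau$, or $\ell=m$ and $\sigma=0$. If $\tau=0$, we take $\ell=m=u(0+)$.
\end{definition}

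\begin{theorem}\label{th:nf}
Assume (H1). For every $u\in\U_C$ there is a control $\tilde u$ with the same outflow as $u$, such that
\[
\tilde q_j\le q_j\ \text{ on }[0,T]\quad(2\le j\le P),\qquad \TV(\tilde u)\le\TV(u),\qquad \delta(\tilde u)\le\delta(u).
\]
If $B(T)\le0$, one can take $\tilde u=0$. If $B(T)>0$, one can take $\tilde u$ in normal form. Under (H2) it follows that $J(\tilde u)\le J(u)$.
\end{theorem}

The first modification below is the traffic shaping of network calculus \cite{LT}. The last uses the greatest convex minorant, familiar from isotonic regression \cite{BBBB}.

\begin{proof}
Put $Y=S_{\mu_*}U$. We claim that the assertions on the outflow and the queues hold whenever
\begin{equation}\label{eq:crit}
0\le\tilde u\le\mu_*,\qquad \tilde U\le Y,\qquad \min\{B,\tilde U\}=\min\{B,Y\}.
\end{equation}
The last condition says that $\tilde N_P=N_P$, so the outflows agree. For fixed $s$, the function
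\[
\kappa_j(x)=\min\{B_{j-1}(s),x\}-\min\{B_j(s),x\}
\]
is nondecreasing, because $B_j\le B_{j-1}$. Also $S_{\mu_{1,j-1}}U\ge S_{\mu_{1j}}U\ge Y$. Proposition \ref{prop:N} therefore gives
\[
q_j(s+d_j)\ge\kappa_j\big(S_{\mu_{1j}}U(s)\big)\ge\kappa_j\big(\tilde U(s)\big)=\tilde q_j(s+d_j).
\]
Before time $d_j$ the two queues coincide, so the claim is proved.

If $B(T)\le0$, then $B\le0\le Y$, and $\tilde u=0$ satisfies \eqref{eq:crit}. From now on let $B(T)>0$.

\emph{Step 1: respecting the bottleneck.} Since $Y(s)\le\mu_*s$, Lemma \ref{lem:q}(a) shows that $y=Y'$ is the departure rate of an initially empty queue with capacity $\mu_*$ and arrival rate $u$. So $y$ satisfies \eqref{eq:crit}. By Lemma \ref{lem:q}(c), $\TV(y)\le\TV(u)$ and $\delta(y)\le\delta(u)$.

\emph{Step 2: clearing the queues.} If $Y(T)\le B(T)$, put $\hat y=y$. Otherwise put $\hat y=yB(T)/Y(T)$. In the second case the primitive $\hat Y$ of $\hat y$ satisfies $B\le\hat Y\le Y$, because $B-\hat Y$ is nondecreasing and vanishes at $T$. In both cases $\hat y$ satisfies \eqref{eq:crit} and has no more variation or jumps than $y$.

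Moreover $\hat Y(0)\ge B(0)$ and $\hat Y(T)\le B(T)$. Choose $\tau$ with $\hat Y(\tau)=B(\tau)$. If $\tau=0$, take $\tilde u=\hat y$. Otherwise continue with Step 3.

\emph{Step 3: delaying the release.} Let $\Phi$ be the greatest convex minorant of $\hat Y$ on $[0,\tau]$. It agrees with $\hat Y$ at $0$ and $\tau$, and it is affine on each component of $\{\Phi<\hat Y\}$. Hence $\Phi'$ is obtained by averaging $\hat y$ on these components. By Lemma \ref{lem:av}, replacing $\hat y$ by $\Phi'$ on $(0,\tau)$ does not increase the variation on $(0,T)$.

Put $\ell=\Phi'(0+)$ and $m=\Phi'(\tau-)$, so that $0\le\ell\le m\le\mu_*$. Define
\[
\tilde U(s)=\max\{\ell s,\ B(\tau)-m(\tau-s)\}\quad\text{on }[0,\tau],\qquad \tilde U=\hat Y\quad\text{on }[\tau,T].
\]
The two lines are the tangents to $\Phi$ at the endpoints. Thus $\tilde U\le\hat Y$, with equality at $0$ and $\tau$, and $\tilde u=\tilde U'$ is in normal form.

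On $(0,\tau)$, both $\tilde u$ and $\Phi'$ are nondecreasing with endpoint limits $\ell$ and $m$. Therefore $\TV(\tilde u)\le\TV(\hat y)$. The functions $B-\tilde U$ and $B-\hat Y$ are nondecreasing and vanish at $\tau$. So $\min\{B,\tilde U\}=B=\min\{B,\hat Y\}$ on $[0,\tau]$, and \eqref{eq:crit} holds.

It remains to count jumps when $\hat y$ is piecewise constant. The control $\tilde u$ has at most two jumps in $(0,\tau]$, and it equals $\hat y$ afterwards. This settles the case in which $\hat y$ has at least two jumps in $(0,\tau)$. If $\hat y$ has no jump there, or a single upward one, then $\tilde u=\hat y$. If it has a single downward one, then $\hat Y$ is concave on $[0,\tau]$. In that case $\ell=m$, and $\tilde u$ has at most one jump in $(0,\tau]$.
\end{proof}

\section{Dynamic programming for controls in normal form}\label{sec:s}

If $B(T)\le0$, the zero control is optimal by Theorem \ref{th:nf}, and the scheme returns it. In this section we suppose that $B(T)>0$.

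\subsection{Discrete controls}

Fix $n$ and an integer $M\ge1$. Set
\[
\Delta t=T/M,\qquad t_i=i\Delta t,\qquad \Delta z=\mu_*/M,\qquad Z=\{0,\Delta z,\dots,\mu_*\}.
\]
No space mesh is needed, and the transit times need not be multiples of $\Delta t$.

\begin{definition}
An \emph{initial phase} is a triple $(i,\ell,m)$, with $1\le i\le M$ and $\ell,m\in Z$, of one of two kinds.
\begin{itemize}
\item[(i)] $\ell=m$ and $mt_i\le B(t_i)$. In this case put $\sigma=0$.
\item[(ii)] $\ell t_i<B(t_i)<mt_i$. In this case put $\sigma=(mt_i-B(t_i))/(m-\ell)\in(0,t_i)$.
\end{itemize}
It prescribes the values $u=\ell$ on $(0,\sigma)$ and $u=m$ on $(\sigma,t_i)$.

We denote by $\V$ the set of controls in $\U_{C,n}$ that follow some initial phase $(i,\ell,m)$ and then take a constant value in $Z$ on each cell $(t_r,t_{r+1})$, $r\ge i$.
\end{definition}

The set $\V$ is finite and contains $u=0$. Every initial phase satisfies $U(t_i)\le B(t_i)$, with equality for kind (ii). Hence \eqref{eq:split} applies with $\tau=t_i$. We write $H(i,\ell,m)=\int_0^{t_i}\mathcal L_u\,ds$ for the cost of the initial phase.

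\subsection{Minimization of the cost}

The cells after $t_i$ are treated by Bellman's recursion, with counters for the unused variation and switches. Counters of this type are used for integer optimal control in \cite{MW}.

Let $p_C=\lfloor C/\Delta z\rfloor$. Take $z\in Z$ and integers $0\le p\le p_C$, $0\le k\le n$. Define $W_i(z,p,k)$ as the least value of $\int_{t_i}^Tw(u-\phi)^2$ over functions with a constant value in $Z$ on each cell, variation at most $p\Delta z$, and at most $k$ jumps. A jump from the previous level $z$ at time $t_i$ counts towards both limits.

Entries with $z\notin Z$, $p<0$ or $k<0$ are $+\infty$. For $n=\infty$, only the value $k=\infty$ is used, with $\infty-1=\infty$.

The scheme has three steps.
\begin{enumerate}
\item Set the entries of $W_M$ with arguments in range to zero. For $i=M-1,\dots,1$, and in increasing order of $p$, compute
\begin{align*}
A_i(z,p,k)&=\int_{t_i}^{t_{i+1}}w\,(z-\phi)^2\,ds+W_{i+1}(z,p,k),\\
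D_i(z,p,k)&=\min\{A_i(z,p,k),\ D_i(z-\Delta z,p-1,k),\ D_i(z+\Delta z,p-1,k)\},\\
W_i(z,p,k)&=\min\{A_i(z,p,k),\ D_i(z,p,k-1)\}.
\end{align*}
\item Among all initial phases, minimize
\begin{equation}\label{eq:min}
H(i,\ell,m)+W_i\Big(m,\ p_C-\frac{m-\ell}{\Delta z},\ n-\chi_{\{\ell<m\}}\Big).
\end{equation}
\item Follow the minimizing choices forward, and call the resulting control $u_{n,M}$.
\end{enumerate}

We count operations in exact real arithmetic, with the backlogs $R_j$ as input. One evaluation of a primitive of $\alpha_1$, $t\alpha_1$, $\alpha_2$, $\alpha_2\psi$ or $\alpha_2\psi^2$ counts as one operation. Put $\bar n=n+1$ if $n$ is finite, and $\bar n=1$ if $n=\infty$.

\begin{proposition}\label{prop:dp}
The control $u_{n,M}$ minimizes $J$ on $\V$. It is computed in
\begin{equation}\label{eq:work}
O\Big(\big(P^2+\bar n\,(1+C/\mu_*)\big)M^3\Big)
\end{equation}
operations, with an absolute implied constant.
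\end{proposition}

\begin{proof}
Suppose that $W_{i+1}$ is correct. Then $A_i$ is the least cost when the level $z$ is kept on the next cell, and it is nonincreasing in $p$ and $k$.

The recursion for $D_i$ minimizes over walks in $Z$ starting at $z$, at the price of one unit of $p$ per step. By monotonicity, the direct walk to each endpoint is best. Thus
\[
D_i(z,p,k)=\min_{z'\in Z}A_i\big(z',\,p-|z'-z|/\Delta z,\,k\big).
\]
So the formula for $W_i$ compares keeping the level with making one jump. Allowing $z'=z$ in the second option has no effect, by monotonicity in $k$. By induction, all the $W_i$ are correct.

The variation of a control in $\V$ is a multiple of $\Delta z$. Hence, by \eqref{eq:split}, the quantity \eqref{eq:min} is the least value of $J-J_0$ among the controls in $\V$ with the given initial phase. This proves the first assertion.

The tables have $O(\bar nM^2(p_C+1))$ entries, and each takes $O(1)$ operations. There are at most $M(M+1)^2$ initial phases.

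Each $B_j$ is a minimum of $j$ lines with ordered slopes, so its graph is found in $O(P)$ operations. During an initial phase, $U$ has at most two affine pieces and $B_j-U$ is nondecreasing. Therefore $N_j=\min\{B_j,U\}$ has at most $j+2$ affine pieces, which are found in $O(P)$ operations. By \eqref{eq:Jred}, one value of $H$ takes $O(P^2)$ operations.
\end{proof}

\begin{remark}
Suppose that the initial densities are piecewise constant, with $n_0$ jumps in total. By \eqref{eq:delay} and Lemma \ref{lem:q}(c), each $f_j$ has at most $n_0+2j$ jumps when $u=0$. Following the queues from jump to jump gives all the $R_j$ exactly, in $O(P(P+n_0))$ operations.

Other initial densities can be replaced by their cell averages $\tilde\rho_{j,0}$, which still satisfy (H1). By Proposition \ref{prop:lip}, this adds at most $2K_0\sum_j\|\rho_{j,0}-\tilde\rho_{j,0}\|_{L^1}$ to the estimates of Theorem \ref{th:main}. The added term tends to zero with the cell size $\Delta x$. It is at most $2K_0\Delta x\sum_j\TV(\rho_{j,0})$ for densities of bounded variation.
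\end{remark}

\section{Convergence and error bounds}\label{sec:c}

Two errors have to be estimated. One comes from the meshes in time and level, and the other from the limit on the number of switches. In both estimates the constraint $\TV(u)\le C$ must be kept exactly.

\begin{proposition}\label{prop:round}
Let $B(T)>0$, and let $u\in\U_{C,n}$ be in normal form. Then some $\hat u\in\V$ satisfies
\[
\|u-\hat u\|_{L^1}\le(C+5\mu_P)\Delta t .
\]
\end{proposition}

\begin{proof}
Let $\sigma,\tau,\ell,m$ be as in Definition \ref{def:nf}. Let $i\ge1$ be the least index with $t_i\ge\tau$. We make three changes, none of which increases $\TV$ or $\delta$.

\emph{Times.} Let $u^1$ equal $\ell$ on $(0,\sigma)$, $m$ on $(\sigma,t_i)$, and $u(t_r+)$ on $(t_r,t_{r+1})$ for $r\ge i$. Its successive values are one-sided limits of $u$, taken in the order of time. Hence $u^1\in\U_{C,n}$.

On each open cell, $|u-u^1|$ is bounded by the variation of $u$ on that cell. So $\|u-u^1\|_{L^1}\le C\Delta t$. Since $m\le\mu_*\le B'\le\mu_P$, we also have
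\[
0\le B(t_i)-U^1(t_i)=\int_\tau^{t_i}(B'-m)\,ds\le\mu_P\Delta t .
\]

\emph{Levels.} For $\theta\in[0,1]$ and $x\in[0,\mu_*]$, put
\[
Q_\theta(x)=\Delta z\,\max\{0,\lfloor x/\Delta z-\theta\rfloor\}.
\]
This map is nondecreasing, takes values in $Z$, and satisfies $0\le x-Q_\theta(x)\le2\Delta z$. The identity $\int_0^1\lfloor a-\theta\rfloor\,d\theta=a-1$ and monotonicity give the coarea inequality
\[
\int_0^1|Q_\theta(x)-Q_\theta(x')|\,d\theta\le|x-x'| .
\]
Summing over the jumps of $u^1$, we find $\theta$ such that $u^2=Q_\theta(u^1)$ has $\TV(u^2)\le\TV(u^1)$. Clearly $\delta(u^2)\le\delta(u^1)$. Since $T\Delta z=\mu_*\Delta t$,
\[
\|u^1-u^2\|_{L^1}\le2\mu_*\Delta t,\qquad 0\le\gamma:=B(t_i)-U^2(t_i)\le(\mu_P+2\mu_*)\Delta t .
\]

\emph{The first switch.} Put $\ell'=Q_\theta(\ell)$ and $m'=Q_\theta(m)$, so that $\ell'\le m'$. If $m't_i\le B(t_i)$, replace $u^2$ on $(0,t_i)$ by the constant $m'$. This is an initial phase of kind (i).

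Otherwise $U^2(t_i)\le B(t_i)<m't_i$. This forces $\ell'<m'$, and hence $\ell't_i<U^2(t_i)\le B(t_i)$. Move the switch at $\sigma$ to the left until the integral over $(0,t_i)$ equals $B(t_i)$. This gives the initial phase $(i,\ell',m')$, of kind (ii).

In both cases the new control $\hat u$ belongs to $\V$, satisfies $\hat u\ge u^2$, and has $\int(\hat u-u^2)\le\gamma$. Adding the three errors and using $\mu_*\le\mu_P$ completes the proof.
\end{proof}

Write $\|h\|_w^2=\int_0^Tw\,h^2\,ds$. The next estimate needs no regularity of the optimal control. Its proof uses weighted cell averages, which also appear in \cite{GS}. The partition divides the variation of the target evenly, as in Kahane's theorem on approximation with free knots (see \cite{DeV}).

\begin{proposition}\label{prop:n}
For every piecewise constant function $\phi_0$ on $[0,T]$,
\begin{equation}\label{eq:phi0}
J^*_{\delta(\phi_0)+2}\le J^*+\|\phi-\phi_0\|_w^2 .
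\end{equation}
For every integer $n\ge3$,
\begin{equation}\label{eq:n2}
J_n^*\le J^*+\frac{\|\alpha_2\|_{L^1}\TV(\psi)^2}{12(n-2)^2}.
\end{equation}
\end{proposition}

\begin{proof}
If $B(T)\le0$, the zero control is optimal and there is nothing to prove. Otherwise Theorem \ref{th:nf} provides a minimizer $u$ on $\U_C$ in normal form.

Divide $(\tau,T)$ at the jumps of $\phi_0$. Let $\Pi$ replace a function on each piece by its mean with weight $w$, or by its ordinary mean if $w$ vanishes almost everywhere on that piece. Let $\tilde u$ equal $u$ on $(0,\tau)$ and $\Pi u$ on $(\tau,T)$.

Then $0\le\tilde u\le\mu_*$, and $\TV(\tilde u)\le C$ by Lemma \ref{lem:av}. The jumps of $\tilde u$ are among $\sigma$, $\tau$ and the jumps of $\phi_0$. In $L^2((\tau,T),w\,ds)$ the operator $\Pi$ is an orthogonal projection whose range contains $\phi_0$. In the norm of that space, therefore,
\begin{equation}\label{eq:proj}
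\|\Pi u-\phi\|^2=\|\Pi(u-\phi)\|^2+\|\Pi\phi-\phi\|^2\le\|u-\phi\|^2+\|\phi_0-\phi\|^2 .
\end{equation}
Formula \eqref{eq:split} applies to both $u$ and $\tilde u$, with the same first integral. This proves \eqref{eq:phi0}.

For \eqref{eq:n2}, take $\phi$ right-continuous and let $\lambda(s)$ be its variation on $[0,s]$. Then $0\le\lambda\le\TV(\psi)$, and we may assume $\TV(\psi)>0$. Since $|\phi(s)-\phi(s')|\le|\lambda(s)-\lambda(s')|$, we can write $\phi=\Gamma\circ\lambda$ for a $1$-Lipschitz function $\Gamma$ on $\mathbb R$.

Put $e=\TV(\psi)/(n-2)$ and, for $\theta\in[0,1)$,
\[
\lambda_\theta=e\big(\lfloor\lambda/e+\theta\rfloor-\theta+\tfrac12\big).
\]
The function $\lambda_\theta$ is nondecreasing and takes at most $n-1$ values. So $\Gamma\circ\lambda_\theta$ has at most $n-2$ jumps.

For each $s$, as $\theta$ varies, the difference $\lambda_\theta(s)-\lambda(s)$ is uniformly distributed on $[-e/2,e/2]$. Hence
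\[
\int_0^1\|\phi-\Gamma\circ\lambda_\theta\|_w^2\,d\theta\le\frac{e^2}{12}\|\alpha_2\|_{L^1}.
\]
Choose $\theta$ for which the integrand does not exceed this bound, and apply \eqref{eq:phi0}.
\end{proof}

In particular, if $\psi$ is piecewise constant with $k$ jumps, then some control with at most $k+2$ switches is exactly optimal in $\U_C$.

We can now state the main result.

\begin{theorem}\label{th:main}
Assume (H1) and (H2). Let $n\in\{0,1,2,\dots\}\cup\{\infty\}$ and $M\ge1$, and put
\[
K=(C+5\mu_P)\Big(\|\alpha_1\|_{L^1}+2\|\alpha_2\|_\infty\max\{\mu_P,\|\psi\|_\infty\}\Big).
\]
Given the backlogs and the primitives of the data, the scheme of Section \ref{sec:s} stops within the number of operations \eqref{eq:work}. It returns a piecewise constant control $u_{n,M}\in\U_{C,n}$ such that
\begin{equation}\label{eq:main1}
0\le J(u_{n,M})-\min_{\U_{C,n}}J\le K\Delta t .
\end{equation}
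If $n\ge3$, then
\begin{equation}\label{eq:main2}
0\le J(u_{n,M})-\min_{\U_C}J\le K\Delta t+\frac{\|\alpha_2\|_{L^1}\TV(\psi)^2}{12(n-2)^2},
\end{equation}
where the last term is zero for $n=\infty$. As $n,M\to\infty$, the $L^1$ distance from $u_{n,M}$ to the set of global minimizers of $J$ on $\U_C$ tends to zero.
\end{theorem}

\begin{proof}
If $B(T)\le0$, the output $u=0$ is optimal. Suppose that $B(T)>0$. By Theorem \ref{th:nf}, $J$ has a minimizer $u$ on $\U_{C,n}$ in normal form. Let $\hat u\in\V$ be given by Proposition \ref{prop:round}. Propositions \ref{prop:dp} and \ref{prop:lip} give the operation count and
\[
J(u_{n,M})\le J(\hat u)\le J(u)+K_0(C+5\mu_P)\Delta t .
\]
This is \eqref{eq:main1}, and \eqref{eq:main2} follows from \eqref{eq:n2}.

Finally, $\U_C$ is compact and $J$ is continuous in $L^1$. By \eqref{eq:main2}, every limit point of the outputs as $n,M\to\infty$ is a global minimizer. This proves the last assertion.
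\end{proof}

For fixed data, accuracy $\varepsilon$ in the cost thus takes $O(\varepsilon^{-3})$ operations if the number of switches is unrestricted. With only $O(\varepsilon^{-1/2})$ switches it takes $O(\varepsilon^{-7/2})$ operations.

\begin{remark}
Let $\bar u$ be the limit of any run of the descent of \cite{DMP13} with $n$ switches. Then \eqref{eq:main1} gives $J(u_{n,M})\le J(\bar u)+K\Delta t$.

The estimate also yields a form of stationarity. Let $u_\xi$ be obtained by shifting the switching times of $u_{n,M}$ by any amounts that keep them ordered in $[0,T]$. Then $u_\xi\in\U_{C,n}$, so $J(u_\xi)-J(u_{n,M})\ge-K\Delta t$. For shifts by $\pm h$, as used in \cite{DMP13}, the choice $\Delta t\le h^2$ gives
\[
\frac{J(u_\xi)-J(u_{n,M})}{h}\ge-Kh .
\]
We do not claim a bound on the derivative itself. Case a) below shows that nearly optimal controls on a mesh need not satisfy one.
\end{remark}

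\begin{remark}\label{rem:convex}
Suppose that $R_P=0$, as happens for an initially empty chain. Then $B(s)=\mu_*s$, and \eqref{eq:split} holds with $\tau=0$ for every $u\le\mu_*$. By Theorem \ref{th:nf}, it suffices to minimize $\|u-\phi\|_w^2$ on the convex set $\{u\in\U_C:u\le\mu_*\}$. Let $u^*$ be a minimizer.

Restricting to controls that are constant on the mesh cells gives a convex quadratic program with $M$ unknown levels. If $\psi$ is Lipschitz, any solution $u_M$ of this program satisfies
\[
\|u_M-u^*\|_w^2\le J(u_M)-J^*\le\tfrac1{12}\,T\,\|\alpha_2\|_\infty\operatorname{Lip}(\psi)^2\,\Delta t^2 .
\]
The first inequality follows from the variational inequality for $u^*$. The second follows from Lemma \ref{lem:av} and \eqref{eq:proj}, applied to the mesh cells with $\phi_0$ the ordinary cell averages of $\phi$. Indeed, the variance of $\phi$ on a cell is at most $\operatorname{Lip}(\psi)^2\Delta t^2/12$.
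\end{remark}

\section{Test cases}\label{sec:t}

All three cases are computed exactly. In each of them $P=2$, both processors have unit length and velocity, the initial densities vanish, and $C\ge1$.

\medskip\noindent\textbf{Case a): stationarity and the order in $\Delta t$.}
Take
\[
T=3,\qquad \mu_1=1,\qquad \mu_2=2,\qquad q_{2,0}=\tfrac83,\qquad \alpha_1=0,\qquad \alpha_2=\psi=1 .
\]
Then $R_2=2/3$ and $B(s)=\min\{s,2s-2/3\}$. For any control, let $\tau\in[1/3,2/3]$ be the first time at which $U=B$. The shifted outflow equals $2$ before $\tau$ and $u$ afterwards. Hence
\begin{equation}\label{eq:ex}
J(u)-J_0=\tau+\int_\tau^1(1-u)^2\,ds\le1,\qquad \tau=\tfrac13+\tfrac12U(\tau).
\end{equation}
The minimum $J^*=J_0+1/3$ is attained by $\chi_{[1/3,3]}$. For a single switch at time $r\in(0,3)$,
\[
J(\chi_{[r,3]})-J^*=\begin{cases}|r-1/3|&\text{if }r\le1,\\ 2/3&\text{if }r\ge1.\end{cases}
\]

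A descent on the switching time started at $r=2$ never moves, whatever the mesh. It satisfies the hypotheses of the theorem in \cite{DMP13}, and by \eqref{eq:ex} its limit is a global \emph{maximizer} of $J$. On the other hand, at every dyadic $r\in(0,1)$ one of the two shifts has derivative $-1$, however close $r$ is to the optimum. So a small derivative is neither sufficient nor necessary for a nearly minimal cost.

Now let $M=3\cdot2^\nu$, so that $\Delta t=2^{-\nu}$. The point $1/3$ is at distance at least $\Delta t/3$ from every mesh point. Suppose that $u$ is constant on the mesh cells, with value $z$ on the cell containing $1/3$. By \eqref{eq:ex},
\[
J(u)-J^*\ge\max\{z\Delta t/6,\ (1-z)^2\Delta t/3\}\ge\Delta t/12 .
\]
Thus no method confined to switching times on this mesh has order better than one.

The other controls in $\V$ have an initial phase of kind (ii). For these, $U(t_i)=B(t_i)$ and $U(t_i)<t_i$, so $t_i<2/3$ and $\tau=t_i$. Hence $J-J^*\ge t_i-1/3\ge\Delta t/3$. Since $J_n^*=J^*$ for $n\ge1$, the order $\Delta t$ in \eqref{eq:main1} is attained.

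\medskip\noindent\textbf{Case b): the order in $n$.}
Take
\[
T=3,\qquad \mu_1=\mu_2=1,\qquad q_{2,0}=0,\qquad \alpha_1=0,\qquad \alpha_2=\chi_{[2,3]},\qquad \psi(t)=\max\{t-2,0\}.
\]
Then $J(u)=\int_0^1(u(s)-s)^2ds$ and $J^*=0$. An interval of length $h$ on which $u$ is constant contributes at least $h^3/12$. By convexity, and with equality for the uniform staircase,
\[
J_n^*-J^*=\frac1{12(n+1)^2}.
\]
Here $\|\alpha_2\|_{L^1}=\TV(\psi)=1$. Therefore neither the exponent $2$ nor the constant $1/12$ in \eqref{eq:main2} can be improved, by any method that uses $n$ switches.

\medskip\noindent\textbf{Case c): the second test of \cite{DMP13}.}
The data are $T=20$, $\mu_1=200$, $\mu_2=75$, $q_{2,0}=0$ and $\alpha_1=\alpha_2=1/2$. The target $\psi$ equals $100$ up to time $10$ and $75$ afterwards.

Since $\phi\ge\mu_*=75$, Remark \ref{rem:convex} shows that the constant control $u=75$ is optimal, with
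\[
J^*=\tfrac12\big(2\cdot100^2+8\cdot25^2\big)=12500 .
\]
This control belongs to $\V$, so the scheme attains the minimum for every $n$ and $M$. The descent reported in \cite{DMP13} uses the fixed levels $100$, $80$, $50$ and ends at the constant control $u=50$. There the queue term vanishes, but the full cost \eqref{eq:J} equals $23125$.

\end{document}
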